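# Split total-value heuristics for the integer knapsack problem

Claude

*Autonomous unpublished manuscript*

This paper studies heuristics that divide an integer knapsack into compartments and fill each with units of one item. With a single compartment, the total-value rule of Kohli and Krishnamurti has worst-case ratio $1/S=0.5913\ldots$, where $S=1+\frac12+\frac16+\frac1{42}+\cdots$. The best division into two compartments is shown to have worst-case ratio exactly $7/(5+2S)=0.8351\ldots$, and a quadratic-time heuristic achieves this guarantee. For $s\ge2$ compartments, when at least $k\ge2$ units of every item fit, the worst-case relative error is determined within a factor $O(\sqrt s)$. Finally, for the on-line problem with removal and an oblivious adversary, a random division obtains $2/3$ of the optimal value in expectation. The best previous on-line guarantee was $1/S$.

*knapsack problem; sparse solutions; on-line algorithms; worst-case performance*

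## 1. Introduction

A good solution to the integer knapsack problem need not contain many different items. Kohli and Krishnamurti [10] analyzed the total-value greedy heuristic, which starts with the item whose units, packed as often as they fit, are worth the most. Suppose that at least $k$ units of every item fit. They proved that this first step obtains at least $1/S_k$ of the optimal value, and that the bound is tight even if the later steps are carried out. Here
$$S_k=\sum_{i\ge1}\frac1{h_k(i)},\qquad h_k(1)=1,\quad h_k(2)=k+1,\quad h_k(i+1)=h_k(i)\,[h_k(i)+1]\quad(i\ge2).$$
For unrestricted weights the ratio is $1/S$, where $S=S_1=1.691030\ldots$. They later showed that the better of the total-value and density-ordered greedy solutions guarantees $(k+1)/(k+2)$ [11].

Approximation schemes come arbitrarily close to the optimum (see, e.g., Jansen and Kraft [8]). The total-value step, however, has two properties that these schemes lack: it uses a single item, and it can be run on-line.

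Solutions with at most $s$ different items were studied by Chirkov and Shevchenko [3]. We rely on the account of that work by Chirkov, Gribanov and Zolotykh [2], who extend the case $s=1$ to several constraints. They report the exact worst-case ratio for $s=1$, and lower and upper bounds for $s\ge2$. We have not been able to compare our examples with those in [3], but we know of no earlier exact value for any $s\ge2$ when the number of available items is unrestricted. Kuhlmann, Oertel and Weismantel [12] obtain errors exponentially small in $s$ for a related problem, in which the right-hand side of an equation is approximated and there is no objective function.

In the on-line problem with removal, Gehnen, Güven and Stocker [6] showed that the ratio $1/S$ of the total-value step cannot be improved by any deterministic algorithm. It is also the best guarantee they list for randomized algorithms with general item values.

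This paper improves the total-value bound in both settings by splitting the capacity. For two items we show that the exact worst-case ratio is $7/(5+2S)=0.8351\ldots$. For $s\ge2$ items we bound the relative error by $O(\sqrt s\,2^{-s}/k)$, and for $k\ge2$ we give instances with error $\Omega(2^{-s}/k)$. For two items and large $k$ the worst-case error is asymptotically $1/(2k)$, half of that in [10, 11]. On-line, one random choice among three fixed divisions raises the ratio to $2/3$, provided that the input does not depend on that choice.

## 2. The split total-value heuristic

Let the capacity be 1, and let item $i$ have weight $w_i\in(0,1]$ and value $v_i>0$, for $1\le i\le n$. Let $Z$ be the maximum of $\sum v_ix_i$ over non-negative integer vectors $x$ with $\sum w_ix_i\le1$. For a collection $U$ of units, $w(U)$ and $v(U)$ denote its total weight and value. A total-value step in capacity $c$ obtains
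$$F(c)=\max_i v_i\lfloor c/w_i\rfloor .$$
The best value of a solution with at most $s$ different items is therefore
$$Z_s=\max\{F(c_1)+\dots+F(c_s):\ c_1+\dots+c_s=1,\ c_j\ge0\}.$$

The *split total-value heuristic* fills a first compartment exactly with at most six units of one item, takes a total-value step in the second, and keeps the best outcome. Its value is
$$Z_H=\max\{mv_i+F(1-mw_i):\ 1\le i\le n,\ m\in\{0,\dots,6\},\ mw_i\le1\}\le Z_2 .$$
It requires $O(n^2)$ arithmetic operations.

We use the result of [10] in the form established in the proof of its Theorem 2. If $u_1,\dots,u_p\in(0,1/k]$ have sum at most 1, then
$$\sum_{j=1}^p\frac1{\lfloor1/u_j\rfloor}\le S_k.\tag{1}$$
Note that $S_2=1.4231\ldots<10/7$ and $S_5=S-\frac12$.

We also need a density estimate. If every unit of $U$ weighs at most $c/j$, where $j$ is a positive integer, then
$$v(U)\le\frac{j+1}{j}\cdot\frac{w(U)}{c}\,F(c).\tag{2}$$
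Indeed, a unit of weight $w\le c/j$ is worth at most $F(c)/\lfloor c/w\rfloor$, and $\lfloor c/w\rfloor\ge\frac{j}{j+1}\cdot\frac cw$.

Put $\beta=2(S-1)/7$, so that $0.197<\beta<0.2$ and $1+\beta=(5+2S)/7$. We shall prove that $Z\le(1+\beta)Z_H$. Lemma 1 treats optimal solutions that contain a unit heavier than $\frac12$. Lemmas 2 and 3 give a stronger bound for all other instances.

**Lemma 1.** *If an optimal solution contains a unit of weight greater than $\frac12$, then $Z\le(1+\beta)Z_H$.*

**Proof.** Let this unit have weight $1-R$ and value $v_0$, and let $U$ consist of the other units of the solution. We may assume that $U$ is not empty.

For this proof only, rescale the weights so that $R=1$, and then the values so that $F(1)=1$. The capacity now exceeds 2, $w(U)\le1$, and a unit of $U$ of weight $w$ is worth at most $1/\lfloor1/w\rfloor$. Since $Z_H\ge v_0+1$, it suffices to show that
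$$v(U)-1\le\beta Z_H.\tag{3}$$

Suppose first that every unit of $U$ weighs at most $\frac12$. By (1), $v(U)<10/7$, so $v(U)-1\le0.3\,v(U)$. By (2) with $c=2$ and $j=4$, we have $Z_H\ge F(2)\ge1.6\,v(U)$. As $1.6\beta>0.3$, (3) follows.

Otherwise $U$ contains a unit of weight $1-z>\frac12$ and value $a\le1$. The remaining units form a collection $U'$ of weight at most $z<\frac12$. Let $\tau=v(U')$. Put $m=2$ if $z<\frac13$ and $m=3$ otherwise, and let $\ell=2-m(1-z)\ge0$. Then $Z_H\ge ma+F(\ell)$. We show that
$$\tau-\beta F(\ell)\le\beta m.\tag{4}$$
This implies (3), because $\beta m<1$ gives
$$v(U)-1=\tau-(1-a)\le\beta[m+F(\ell)]-\beta m(1-a)=\beta[ma+F(\ell)].$$
Inequality (4) is trivial if $U'$ is empty, so assume that it is not.

*Case 1.* $z<\frac13$.

Here $\ell=2z$. Applying (2) with $(c,j)=(1,3)$ and $(2z,2)$ gives $\tau\le\frac49$ and $F(\ell)\ge\frac43\tau$. Hence
$$\tau-\beta F(\ell)\le\tfrac49\left(1-\tfrac43\beta\right)<0.33<2\beta .$$

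*Case 2.* $z\ge\frac13$, and $U'$ contains a unit of weight $u>\frac13$.

Here $\ell=3z-1$, and the unit has value $b\le\frac12$. The rest of $U'$ has weight at most $t=z-u<\frac16$ and value $\tau'=\tau-b$. Adjoin to the weights of these remaining units five weights equal to $(1-t)/5\in(\frac16,\frac15]$. Then (1) with $k=5$ yields $\tau'\le S_5-1=S-\frac32$.

If $u\le\ell$, then $F(\ell)\ge b$, and
$$\tau-\beta F(\ell)\le\tfrac12(1-\beta)+S-\tfrac32=3\beta .$$

If $u>\ell$, then $t<1-2z$. Together with $t<z-\frac13$, this gives $t<\frac19$ and $t<\ell/3$. Applying (2) with $(c,j)=(1,9)$ and $(\ell,3)$ gives $\tau'\le\frac{10}{81}$ and $F(\ell)\ge\frac94\tau'$. Hence
$$\tau-\beta F(\ell)\le\tfrac12+\tfrac{10}{81}\left(1-\tfrac94\beta\right)<0.57<3\beta .$$

*Case 3.* $z\ge\frac13$, and every unit of $U'$ weighs at most $\frac13$.

A unit of weight $w\le\frac14$ is worth at most $\frac54w$. At most one unit of $U'$ has weight $w>\frac14$, and it is worth at most $\frac13\le\frac54w+\frac1{48}$. Thus $\tau\le\frac54z+\frac1{48}$.

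If $z<\frac49$, then $\tau<0.58<3\beta$. If $z\ge\frac49$, then $\tau\le1.3z$ and $\ell=3z-1\ge\frac13$. By (2) with $(c,j)=(\ell,1)$, we have $F(\ell)\ge\tau\ell/(2z)$. Therefore
$$\tau-\beta F(\ell)\le1.3\left[z-\tfrac12\beta(3z-1)\right]\le1.3\left(\tfrac12-\tfrac14\beta\right)<0.59<3\beta .\qquad\square$$

Now let $U$ be the collection of units in an optimal solution, and suppose that each weighs at most $\frac12$. We regard the units as distinct objects, even when they belong to the same item, and index them by $i$ and $j$.

The *class* of unit $i$ is $k_i=\lfloor1/w_i\rfloor\ge2$, and its *gap* is $g_i=1-k_iw_i<1/(k_i+1)$. At most two units have class 2. A unit is *large* if $w_i>\frac17$, that is, if $k_i\le6$, and *small* otherwise. A large unit $i$ *hosts* unit $j$ if $w_j\le g_i$. This implies $k_i<k_j$.

The *pure pattern* with base $i$ consists of $k_i$ copies of $i$. If $i$ hosts $j$, adding $\lfloor g_i/w_j\rfloor$ copies of $j$ gives a *mixed pattern* with base $i$. Every pattern is worth at most $Z_H$.

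As in the cutting-stock formulation of Gilmore and Gomory [7], we combine patterns in fractional amounts. A *cover* of a set of units assigns non-negative amounts to patterns formed from these units, so that each unit occurs with total multiplicity exactly 1. Its *size* is the sum of the amounts. A cover of $U$ of size $B$ shows that $Z\le BZ_H$.

The *trivial cover* takes the pure pattern of each unit $i$ in amount $1/k_i$. To *move $j$ to a host $i$*, we convert the pure pattern of $i$ into the mixed pattern and reduce the pure pattern of $j$ so that $j$ keeps multiplicity 1. We stop when either pure pattern is used up. If $j$ starts with amount $1/k_j$ and is moved to hosts whose pure patterns have total amount $p$, its own pure amount falls to at most $\max(0,1-p)/k_j$.

**Lemma 2.** *The large units of $U$ have a cover of size at most $43/36$.*

**Proof.** Ignore the small units and start from the trivial cover. We may assume that there is a large unit. Note that $\frac76<\frac{71}{60}<\frac{43}{36}$.

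(i) *Two units $a$ and $b$ have class 2.*

The other units weigh less than $\frac13$ together, so there are at most two of them. If there is none, the size is 1. If there is one, it has class at least 3 and is hosted by the lighter of $a$ and $b$. Moving it there gives size at most $\frac76$.

Suppose that there are two, with $w_i\ge w_j$. Then $w_i<\frac13-\frac17<\frac15$ and $w_j<\frac16$, so $k_i\ge5$ and $k_j=6$. Moreover,
$$2w_b+w_j<2\left(\tfrac23-w_i-w_j\right)+w_j<\tfrac43-\tfrac37<1.$$
Thus $b$ hosts $j$, and in the same way $a$ hosts $i$. These two moves give size at most $1+\frac1{10}+\frac1{12}=\frac{71}{60}$.

(ii) *At most one unit has class 2.*

Let $j$ be a lightest unit, and put $\kappa=k_j$. If $\kappa\le3$, there are at most three units, and the trivial cover has size at most $\frac12+\frac13+\frac13=\frac76$. So let $\kappa\in\{4,5,6\}$.

Let $H$ be the set of hosts of $j$, and $N$ the set of the remaining units other than $j$. Put $p=\sum_{i\in H}1/k_i$ and $q=\sum_{i\in N}1/k_i$. Moving $j$ to its hosts gives size at most
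$$B=p+q+\max(0,1-p)/\kappa .$$

Suppose that $p\ge1$. We have $1/k_i<\frac43w_i$ when $k_i\ge3$, and $\frac12<\frac43w_i+\frac1{18}$ when $k_i=2$. Since $w(H\cup N)<\frac67$,
$$B=p+q<\tfrac87+\tfrac1{18}<\tfrac65 .$$
As $B$ is a multiple of $\frac1{60}$, it is at most $\frac{71}{60}$.

Suppose that $p<1$. Every $i\in N$ satisfies $k_iw_i>1-w_j$. Hence
$$q\le\frac{w(N)}{1-w_j}\le1-\frac{w(H)}{1-w_j}\le1-\frac{\kappa+1}{\kappa}\sum_{i\in H}\frac1{k_i+1}.$$
The first inequality is strict if $N\ne\emptyset$, the last if $H\ne\emptyset$, and the middle one if both sets are empty. Substitution gives
$$B<1+\frac1\kappa+\sum_{i\in H}\frac{\kappa-2k_i-1}{\kappa\,k_i(k_i+1)}.$$

If $\kappa=6$, only a host of class 2 contributes a positive term, and that term is $\frac1{36}$. So $B<\frac{43}{36}$.

If $\kappa=5$, no term is positive, and $B<\frac65$. Hosts have class at most 4, so $B=q+\frac45p+\frac15$ is a multiple of $\frac1{60}$. Hence $B\le\frac{71}{60}$.

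If $\kappa=4$ and $H\neq\emptyset$, each host has class 2 or 3 and contributes at most $-\frac1{24}$. Then $B=q+\frac34p+\frac14$ is a multiple of $\frac1{24}$ below $\frac{29}{24}$. If $\kappa=4$ and $H=\emptyset$, then $B$ is a multiple of $\frac1{12}$ below $\frac54$. In both cases $B\le\frac76$. $\square$

**Lemma 3.** *If every unit of an optimal solution weighs at most $\frac12$, then $Z\le\frac{43}{36}Z_H$.*

**Proof.** Begin with the cover of Lemma 2. For each small unit $j$ in turn, add its pure pattern in amount $1/k_j$, and move $j$ to those hosts whose pure patterns are still present. The result is a cover of $U$. Let $B$ be its size. If no pure pattern of a small unit remains, the size has not changed and we are done.

Otherwise some small unit has kept part of its pure pattern. No large unit whose pure pattern remains can host it, so each such pattern leaves less than $\frac17$ of the capacity unused. The same is true of every pattern containing a small unit.

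A mixed pattern of two large units leaves less than half the gap of its base unused. This is less than $\frac18$ if the base has class at least 3, and less than $\frac16$ if it has class 2. Patterns with a base of class 2 have total amount at most 1. Adding up the weight in the cover,
$$1\ge w(U)\ge\tfrac67B-\left(\tfrac16-\tfrac17\right),$$
and so $B\le\frac{43}{36}$. $\square$

**Theorem 4.** *For every instance,*
$$Z_2\ge Z_H\ge\frac7{5+2S}\,Z=(0.8351\ldots)\,Z.$$
*The constant is best possible for both $Z_H$ and $Z_2$.*

**Proof.** Since $\frac{43}{36}<1.195<1+\beta$, the inequality follows from Lemmas 1 and 3.

For tightness, write $h=h_1$ and consider the instance in Table 1. The identity $1/(h(i)+1)=1/h(i)-1/h(i+1)$ shows that, for sufficiently small $\varepsilon>0$, one unit of every item can be packed together. Thus $Z\ge5+2\sum_{i=1}^r1/h(i)$, and this bound tends to $5+2S$ as $r$ grows.

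It remains to show that $Z_2\le7$. Item 0 fits only once, and at most $h(i)$ units of item $i$ fit beside it. This gives value at most 7.

Now consider a solution with $m\le3$ units of item 1, together with units of one item $i\ge2$. Every item $i\ge2$ has value less than 6 per unit of weight. If $m\le2$, the solution is worth at most $2m+6(1-m/4)\le7$. If $m=3$, fewer than $(h(i)+1)/2$ units of item $i$ fit. As $h(i)$ is even, they are worth at most 1, and the total is again at most 7.

A solution that avoids both items 0 and 1 is worth less than 6. $\square$

**Table 1.** Worst-case example for two compartments

| Item | Weight | Value |
|---|---|---|
| 0 | $\frac12+\varepsilon$ | 5 |
| 1 | $\frac14+\varepsilon$ | 2 |
| 2 | $\frac16+\varepsilon$ | 1 |
| 3 | $\frac1{14}+\varepsilon$ | $\frac13$ |
| $i$, for $1\le i\le r$ | $\frac1{2(h(i)+1)}+\varepsilon$ | $\frac2{h(i)}$ |

Items $1,\dots,r$ are the worst-case example of [10], scaled to half the capacity. The value of item 0 is just large enough that nothing is gained by giving it up in order to use two of these items.

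We next allow more compartments and take $k$ into account. Let $e(s,k)$ be the supremum of $(Z-Z_s)/Z_s$ over all instances with weights at most $1/k$.

Part (i) of the next proof rounds a basic solution in the manner used for cardinality constraints by Caprara et al. [1]. Part (ii) starts from the exchange of subsets used in [4, 12] and from the variance argument of Erdős and Moser [5]. It alternates two exchanges, so that the loss does not grow with the number of units removed.

**Theorem 5.** *For all $s\ge2$ and $k\ge1$,*
$$\frac1k\cdot\frac{k-1}{(k+1)2^{s-1}-2}\ \le\ e(s,k)\ \le\ \frac1k\min\left\{\frac1s,\ \frac{4\sqrt{s+2}}{2^s}\right\}.$$

**Proof.** For the upper bounds, scale the values so that $\max_iv_i=1$. Then $Z_s\ge k$, so it suffices to prove (i) and (ii).

(i) $Z-Z_s\le1/s$.

Let $x$ be optimal, and discard the items it does not use. For $0\le g<s$, let group $g$ consist of the items with $g/s<v_i\le(g+1)/s$. Maximize $v\cdot y$ over real $y\ge0$, subject to $w\cdot y\le1$ and to $y$ having the same sum as $x$ on each non-empty group $g\ge1$.

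If there are $p\le s-1$ such groups, an optimal basic solution has at most $p+1$ positive variables and value at least $Z$. Each constrained group contains a positive variable, which is an integer if it is the only one. There is at most one further positive variable.

If this variable belongs to group 0, round it down. Otherwise one group has two positive variables with integer sum. Round the variable of the heavier item down and that of the lighter item up. In either case the solution stays feasible and loses at most $1/s$.

(ii) $Z-Z_s\le4\sqrt{s+2}/2^s$.

We claim that a feasible solution $x$ using $p\ge2$ items can be replaced by one using fewer items, at a loss of at most $4\sqrt p/2^p$. Repeated application, together with the concavity of the square root, then gives
$$Z-Z_s\le\frac4{2^s}\sum_{j\ge1}2^{-j}\sqrt{s+j}\le\frac{4\sqrt{s+2}}{2^s}.$$

To prove the claim, restrict all vectors to the $p$ items used. List $\{0,1\}^p$ in non-decreasing order of weight, and let $d_t$ be the $(t+1)$st vector minus the $t$th. Each $d_t$ is non-zero, has entries in $\{-1,0,1\}$, and satisfies $w\cdot d_t\ge0$. In particular, it has a positive entry.

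If $v\cdot d_t\le0$ for some $t$, subtract $d_t$ from $x$ repeatedly until a coordinate vanishes. If $v\cdot d_t>0$ and $w\cdot d_t=0$, then $d_t$ has a negative entry, and we add it repeatedly instead. Neither operation loses value or adds weight. We may therefore assume that all $w\cdot d_t$ and $v\cdot d_t$ are positive.

Let $\delta=\min_t v\cdot(d_t+d_{t+1})$. The values of the $2^{p-1}$ vectors in odd positions are spaced at least $\delta$ apart, so their variance is at least
$$\delta^2(4^{p-1}-1)/12\ge\delta^24^p/64.$$
The same bound holds for the even positions, and hence for all the values together. But the variance of all the values is $\frac14\sum v_i^2\le p/4$. Thus $\delta\le4\sqrt p/2^p$.

Let $a$ and $b$ be two consecutive differences attaining $\delta$, named so that
$$\lambda=\frac{v\cdot a}{w\cdot a}\le\frac{v\cdot b}{w\cdot b}.$$
They are distinct, since $a+b$ has entries in $\{-1,0,1\}$. They are not opposite, since both have positive weight. So they are linearly independent.

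Start at $y=x$. At each step, add $b$ if $w\cdot(x-y)\ge w\cdot b$, and subtract $a$ otherwise. Throughout this walk,
$$0\le w\cdot(x-y)<w\cdot a+w\cdot b .$$
Since $x-y=\mu a-\nu b$ with $\mu,\nu\ge0$, we also have
$$v\cdot(x-y)\le\lambda\,w\cdot(x-y)\le v\cdot a+v\cdot b=\delta .$$
By independence the walk never repeats a point, and only finitely many positive integer vectors are feasible. Coordinates change by at most 1 per step, so the walk reaches a non-negative vector with a zero coordinate. This proves the claim.

(iii) *The lower bound.*

We may assume that $k\ge2$. Put $M=2^{s-1}$, and for convenience let the capacity be $D=(k+1)M-1$. Let $\alpha=(s-1)/k-1/k^2$ and $\gamma=\alpha+1/k$. The instance has the following items:

- item $P$, of weight $M-\alpha\varepsilon$ and value $M$;
- item $Q$, of weight $M-\gamma\varepsilon$ and value $M-1/k$;
- for $0\le j\le s-2$, a *binary* item of weight $2^j+\varepsilon$ and value $2^j$.

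For small $\varepsilon>0$, at least $k$ units of every item fit. Since $(k-1)\alpha+\gamma=s-1$, we can pack $k-1$ units of $P$ with one unit of every other item. Thus $Z\ge D-1/k$.

Call the weight at $\varepsilon=0$ the *nominal weight*. For small $\varepsilon$, a feasible solution has nominal weight at most $D$, and its value never exceeds its nominal weight. Consider a feasible solution $y$ worth more than $D-1$. Its nominal weight is exactly $D$, and $y_P+y_Q\le k$. By feasibility, its number of binary units is at most
$$\alpha y_P+\gamma y_Q\le k\gamma<s.$$

The nominal weight of the binary units is congruent to $M-1$ modulo $M$, so it has at least $s-1$ ones in base two. A sum of at most $s-1$ powers of two has that many ones only if it consists of $s-1$ distinct powers. Hence each binary item occurs once, and $y_P+y_Q=k$.

Now $y_Q>0$ because $k\alpha<s-1$, and $y_P>0$ because otherwise the value would be $D-1$. So $y$ uses $s+1$ items. It follows that $Z_s\le D-1$ and $e(s,k)\ge(1-1/k)/(D-1)$. $\square$

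For $k\ge2$, the two bounds in Theorem 5 differ by a factor of at most $6\sqrt{s+2}$. For $s=2$ they read
$$\frac1{2k}-\frac1{2k^2}\le e(2,k)\le\frac1{2k}.$$

Table 2 compares the resulting ratios with the earlier ones. The guarantees for $k=1$ and $k=2$ come from Theorem 4 and Lemma 3, and hold for $Z_H$. Those for $k\ge3$ are proved for $Z_2$. For rational data, $Z_2$ can be found in polynomial time by solving a two-variable integer program [9] for each pair of items.

**Table 2.** Worst-case ratios, rounded to four decimals

| $k$ | Total-value [10] | Joint greedy [11] | $Z_2/Z$, lower bound | $Z_2/Z$, upper bound |
|---|---|---|---|---|
| 1 | 0.5914 | 0.6667 | 0.8351 | 0.8351 |
| 2 | 0.7027 | 0.7500 | 0.8372 | 0.8889 |
| 3 | 0.7678 | 0.8000 | 0.8571 | 0.9000 |
| 4 | 0.8101 | 0.8333 | 0.8889 | 0.9143 |
| 5 | 0.8396 | 0.8571 | 0.9091 | 0.9259 |

## 3. The randomly split total-value heuristic

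In the on-line problem with removal [6], the items arrive one at a time. Any number of units of an item may be packed when it arrives, but none later. Packed units may be discarded at any time. A compartment of fixed capacity $c$ can be made to finish with value $F(c)$: empty and refill it whenever the new item offers a larger total value there. For $c=1$ this is the algorithm of [6].

The *randomly split total-value heuristic* chooses its compartments before the first item arrives. With probability $\frac23$ it leaves the knapsack whole. With probability $\frac16$ each, it uses the division $(\frac13,\frac23)$ or the division $(\frac25,\frac35)$. It then applies the above rule in each compartment.

**Theorem 6.** *For every input sequence fixed independently of the random choice, the randomly split total-value heuristic has expected value at least $\frac23Z$. The bound is tight for this heuristic.*

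**Proof.** Put $A=F(\frac13)+F(\frac25)+F(\frac35)$. The expected value is $\frac23\Phi$, where
$$\Phi=F(1)+\tfrac14\left[A+F(\tfrac23)\right].$$
We must show that $Z\le\Phi$.

Fix an optimal solution. Call a unit in it *light* if it weighs at most $\frac13$, and *heavy* otherwise. There are at most two heavy units. Let $d$ be the largest ratio of value to weight among the light units, attained by a unit of weight $w$. If there are no light units, put $d=0$; all estimates involving $d$ are then trivial. We have
$$F(c)\ge dw\lfloor c/w\rfloor\ge d(c-w),\tag{5}$$
and in particular $F(1)\ge\frac23d$. We also have
$$A+F(\tfrac23)\ge\tfrac43d,\qquad A+F(1)\ge\tfrac85d.\tag{6}$$
For $w\le\frac16$, these follow from the last bound in (5). For larger $w$, add the appropriate entries of Table 3 and multiply by the left endpoint of the range.

**Table 3.** Values of $\lfloor c/w\rfloor$

| Range of $w$ | $c=\frac13$ | $c=\frac25$ | $c=\frac35$ | $c=\frac23$ | $c=1$ |
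|---|---|---|---|---|---|
| $(\frac3{10},\frac13]$ | 1 | 1 | 1 | 2 | 3 |
| $(\frac14,\frac3{10}]$ | 1 | 1 | 2 | 2 | 3 |
| $(\frac29,\frac14]$ | 1 | 1 | 2 | 2 | 4 |
| $(\frac15,\frac29]$ | 1 | 1 | 2 | 3 | 4 |
| $(\frac16,\frac15]$ | 1 | 2 | 3 | 3 | 5 |

*Case 1.* No unit has weight in $(\frac12,\frac23)$.

For some $j\in\{0,1,2\}$, the heavy units together weigh at least $j/3$ and are worth at most $jF(1)/2$. Here $j=2$ if some unit weighs at least $\frac23$, and otherwise $j$ is the number of heavy units. By (6) and $d/3\le F(1)/2$,
$$Z\le\tfrac j2F(1)+\left(1-\tfrac j3\right)d\le F(1)+\tfrac13d\le\Phi .$$

*Case 2.* Some unit has weight in $(\frac12,\frac35]$.

This unit is worth at most $\frac12F(1)+\frac14F(\frac35)+\frac14F(\frac23)$. It suffices to bound the value of the other units by
$$\Psi=\tfrac12F(1)+\tfrac14F(\tfrac13)+\tfrac14F(\tfrac25).$$
If they are all light, they are worth at most $d/2$, while (5) gives
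$$\Psi\ge\tfrac12d(1-w)+\tfrac14dw+\tfrac14dw=d/2.$$
Otherwise there is a second heavy unit, of weight $u<\frac12$ and value $b\le\frac12F(1)$.

If $u>\frac25$, the light units weigh less than $\frac1{10}$ in total. Then (5) gives $\frac14[F(\frac13)+F(\frac25)]\ge\frac2{15}d$, which is at least their value.

If $u\le\frac25$, then $b\le\frac38F(1)+\frac14F(\frac25)$, and the light units weigh less than $\frac16$ in total. It remains to check that
$$\tfrac18F(1)+\tfrac14F(\tfrac13)\ge\tfrac16d .$$
For $w\le\frac19$, the left side is at least $(\frac19+\frac1{18})d=\frac16d$. For $\frac19<w\le\frac16$, it is at least $[\frac18(1-w)+\frac12w]d\ge\frac16d$.

*Case 3.* Some unit has weight in $(\frac35,\frac23)$.

This unit is worth at most $\frac34F(1)+\frac14F(\frac23)$, so it suffices to bound the value of the others by $\frac14[F(1)+A]$. If they are all light, they are worth at most $\frac25d$, and (6) applies.

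Otherwise the second heavy unit weighs less than $\frac25$, and is therefore worth at most $\frac14[F(1)+F(\frac25)+F(\frac35)]$. The light units weigh less than $\frac1{15}$ in total, and (5) gives $\frac14F(\frac13)\ge\frac1{15}d$.

Thus $Z\le\Phi$ in every case. For tightness, take two items with weights $0.65$ and $0.35$ and values $2$ and $1$. Then $Z=3$, and each of the three choices yields value 2. $\square$

## 4. Conclusion

A second compartment raises the worst-case ratio of the total-value step from $1/S$ to exactly $7/(5+2S)$, and no method restricted to two different items can do better. A randomly chosen division also gives an on-line guarantee of $2/3$ against an oblivious adversary, above the deterministic limit $1/S$.

We have not determined the exact ratio for three or more items, or for two items at any fixed $k\ge2$. It also remains open whether the factor $\sqrt{s+2}$ in Theorem 5 is needed. The best ratio achievable by a randomized on-line algorithm lies between $2/3$ and the upper bound $5/6$ proved in [6].

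## References

[1] A. Caprara, H. Kellerer, U. Pferschy and D. Pisinger, "Approximation algorithms for knapsack problems with cardinality constraints", *European J. Oper. Res.* **123**, 333–345 (2000).

[2] A.Yu. Chirkov, D.V. Gribanov and N.Yu. Zolotykh, "On the proximity of the optimal values of the multi-dimensional knapsack problem with and without the cardinality constraint", arXiv:2004.08589 (2020).

[3] A.Yu. Chirkov and V.N. Shevchenko, "On the approximation of an optimal solution of the integer knapsack problem by optimal solutions of the integer knapsack problem with a restriction on the cardinality" (in Russian), *Diskretn. Anal. Issled. Oper., Ser. 2* **13**(2), 56–73 (2006).

[4] F. Eisenbrand and G. Shmonin, "Carathéodory bounds for integer cones", *Oper. Res. Lett.* **34**, 564–568 (2006).

[5] P. Erdős, "Problems and results in additive number theory", *Colloque sur la Théorie des Nombres, Bruxelles, 1955*, 127–137 (1956).

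[6] M. Gehnen, K. Güven and M. Stocker, "Stealing from the dragon's hoard: Online unbounded knapsack with removal", arXiv:2509.19914, revised version of a STACS 2026 paper.

[7] P.C. Gilmore and R.E. Gomory, "A linear programming approach to the cutting-stock problem", *Oper. Res.* **9**, 849–859 (1961).

[8] K. Jansen and S.E.J. Kraft, "A faster FPTAS for the unbounded knapsack problem", arXiv:1504.04650 (2015).

[9] R. Kannan, "A polynomial algorithm for the two-variable integer programming problem", *J. Assoc. Comput. Mach.* **27**, 118–122 (1980).

[10] R. Kohli and R. Krishnamurti, "A total-value greedy heuristic for the integer knapsack problem", *Oper. Res. Lett.* **12**, 65–71 (1992).

[11] R. Kohli and R. Krishnamurti, "Joint performance of greedy heuristics for the integer knapsack problem", *Discrete Appl. Math.* **56**, 37–48 (1995).

[12] S. Kuhlmann, T. Oertel and R. Weismantel, "Sparse approximation in lattices and semigroups", arXiv:2410.23990 (2024).
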